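\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bep}{\boldsymbol{\varepsilon}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Price of Delayed Subgradient Information in Distributed Mirror Descent over Directed and Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed mirror descent in which each agent averages with its neighbors and then applies its own subgradient from $\tau$ rounds earlier. Without delay, the gap that the agents see on their own objectives after $T$ rounds is $O(1/\sqrt T)$ on every doubly stochastic network. With delay but without a network, it is $O(\sqrt{\tau/T})$. We determine what happens when both are present, uniformly in the size and connectivity of the network. Static symmetric networks keep the rate $\sqrt{\tau/T}$. Directed networks square the delay: the rate becomes $\tau/\sqrt T$, even if all agents hold the same function, and no choice of stepsizes improves it. In Euclidean geometry, time-varying networks have the same rate. For general Bregman divergences they change the exponent to $(\tau^2/T)^{1/3}$, and the entropy on a triangle already attains this rate. The loss of the exponent $1/2$ needs delay, time variation and non-Euclidean geometry together. Each rate comes with a matching lower bound.

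\textbf{Keywords:} Distributed Optimization, Mirror Descent Algorithm, Delayed Subgradient Information, Network-Independent Rate, Lower Bound.
\end{abstract}

\section{Introduction}

In distributed optimization, agents minimize the average of their private functions by alternating local steps with averaging over a network \cite{NO}. When the local step is a mirror step \cite{NY,BT}, the method can be adapted to the geometry of the constraint set (see, e.g., \cite{Doan}). A basic fact behind the analysis is that averaging never increases the mean divergence to a solution. The network therefore enters the error only through the disagreement between agents.

Subgradients are often outdated by the time they are applied. For a single sequence of iterates, the cost of a delay $\tau$ is well understood. In \cite{LSZ}, the authors obtain the rate $O(\sqrt{\tau/T})$ for non-smooth problems, and in \cite{Wood} this order is shown to be optimal. In \cite{ASS}, the authors show that the dependence on $\tau$ is also linear for delayed gradient descent on quadratics.

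Delayed subgradients have been studied over networks as well. In \cite{Li} and \cite{SY}, the authors analyze distributed mirror descent and decentralized gradient descent with delayed gradients. In \cite{LYH}, Liu, Yu and Ho treat non-smooth objectives, time-varying directed networks and quantization. Their estimate of the delay term \cite[Lemma 7]{LYH} is $\tau$ times a network constant which exceeds $N^4$ for $N$ agents. In \cite{EKM}, the authors analyze asynchronous decentralized SGD, with bounds that depend on the mixing rate even for identical objectives. In \cite{QZA}, the authors design a different algorithm, based on blocks of accelerated gossip, whose regret bound separates the delay from the spectral gap. In \cite{Ol}, the author studies when the undelayed method becomes network-independent after a network-dependent transient.

The product of delay and network in \cite{LYH} suggests a question which, to our knowledge, has not been asked. \emph{Apart from the disagreement it leaves, can a network make a delay more harmful, and by how much?} We answer it for the algorithm of \cite{LYH} with exact communication. We measure the local gap, the part of the error that remains after removing the disagreement term. Our contributions, stated here for $1\le\tau\le\sqrt T$ and a fixed lower bound on the self-weights, are as follows.

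(i) We bound the local gap with no dependence on the number of agents or on connectivity. The rate is $\sqrt{\tau/T}$ for static symmetric networks, $\tau/\sqrt T$ if the network is static or the geometry is Euclidean, and $(\tau^2/T)^{1/3}$ in general. We know of no earlier network-independent bound for this algorithm with $\tau\ge1$.

(ii) We prove that $\tau/\sqrt T$ cannot be improved by any stepsizes. It is attained by $\tau$ agents on a directed ring who hold the same function and start arbitrarily close together. They need of order $\tau$ times more rounds than they would if they did not communicate. For smooth objectives, the largest stepsize that is stable on all networks has order $1/\tau^2$, against $1/\tau$ for one agent.

(iii) We prove that $(\tau^2/T)^{1/3}$ is attained by entropic mirror descent in three coordinates, for every stepsize sequence allowed in \cite{LYH}. Thus a single round of delay destroys the network-independent rate $1/\sqrt T$.

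Sections 2--4 give the notation, the assumptions and the algorithm. Section 5 contains the upper and lower bounds. Section 6 gives a numerical example, Section 7 concludes, and the longer proofs are in the Appendix.

\section{Notation and Definition}

\subsection{Notation}

All norms are Euclidean, $[x]_k$ is the $k$th entry of $x$, and $\ii$ is the imaginary unit. A bold letter denotes a list $\bx=(x_1,\dots,x_N)$ with one vector per agent. We put
\[
\ip{\bx}{\by}=\frac1N\sum_{i=1}^N\ip{x_i}{y_i},\qquad \|\bx\|^2=\ip{\bx}{\bx},\qquad (P\bx)_i=\sum_{j=1}^N[P]_{ij}x_j .
\]
A doubly stochastic matrix is a contraction in this norm. Constants in $O(\cdot)$ are absolute.

\subsection{Resonant Waves}

Let $\tau\ge1$ and $0<\rho<1$. A \emph{resonant wave with factor $\rho$} for the matrices $P(t)$ is a family of complex numbers $\chi_i(t)$, $t\in\mathbb Z$, of modulus one, such that
\begin{equation}\label{wave}
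\sum_{j=1}^N[P(t)]_{ij}\chi_j(t-1)=\rho\chi_i(t)\quad(t\ge0),\qquad \chi_i(t-\tau)=-\chi_i(t).
\end{equation}
This is a pattern of disagreement which the network carries through half a period in $\tau$ rounds. A subgradient that was computed to reduce it will increase it on arrival.

\section{Problem and Assumptions}

We minimize $f=\frac1N\sum_{i=1}^Nf_i$ over a compact convex set $\X\subset\mathbb R^n$, where agent $i$ knows the convex function $f_i:\mathbb R^n\to\mathbb R$. Let $x^*$ be a minimizer and $\bx^*=(x^*,\dots,x^*)$. The Bregman divergence of $\phi$ is $V_\phi(x,y)=\phi(x)-\phi(y)-\ip{\nabla\phi(y)}{x-y}$.

\begin{ass}\label{a1}
Each weight matrix $P(t)$ is doubly stochastic, with diagonal entries at least $\theta\in(0,1)$. We write $\mu=(1-\theta)/\theta$.
\end{ass}

No connectivity is assumed. The network is \emph{static} if $P(t)$ does not depend on $t$.

\begin{ass}\label{a2}
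The function $\phi$ is continuous and $1$-strongly convex on $\X$. It is differentiable on a convex set $\X^\circ\subset\X$ which contains the initial points and is preserved by mirror steps. For each $x\in\X$, the function $V_\phi(x,\cdot)$ is convex on $\X^\circ$.
\end{ass}

\begin{ass}\label{a3}
The subgradients of each $f_i$ at points of $\X$ have norm at most $G$. The diameter of $\X$ is at most $R$, and $V_\phi(x^*,x_i(0))\le R^2/2$ for all $i$.
\end{ass}

Our non-Euclidean examples are, on the probability simplex,
\begin{equation}\label{ent}
\phi_\nu(x)=\sum_k\psi_\nu([x]_k),\qquad \psi_\nu''(s)=\frac1{\max\{s,\nu\}},\qquad 0\le\nu\le\frac1{20}.
\end{equation}
Here $\phi_0$ is the negative entropy. For $\nu>0$ the gradient is Lipschitz and the divergence is bounded. Assumption \ref{a2} holds because $\psi_\nu''\ge1$ on $(0,1]$ and the $y$-derivative $(y-x)/\max\{y,\nu\}$ of the scalar divergence is nondecreasing in $y$.

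\begin{rmk}
In \cite{LYH}, convexity of $V_\phi(x,\cdot)$ is required on all of $\mathbb R^n$ for all $x\in\mathbb R^n$. This forces $\phi$ to be quadratic: taking $x=\lambda a$ with $\lambda\to\pm\infty$ shows that $\ip{\nabla\phi(\cdot)}{a}$ is both concave and convex. See \cite{BB,QZMZ} on the restrictiveness of this condition. As in \cite{Doan}, we impose it only on the constraint set.
\end{rmk}

\section{Mirror Descent Algorithm with Delayed Subgradient Information}

The following is the algorithm of \cite{LYH} without quantization error.

\medskip
\noindent\textbf{Algorithm 1.} Take initial points $x_i(0)$ and $y_i(-\tau),\dots,y_i(-1)$. For $t=0,1,\dots$, agent $i$ computes
\begin{align*}
y_i(t)&=\sum_{j=1}^N[P(t)]_{ij}x_j(t),\\
x_i(t+1)&=\arg\min_{x\in\X}\big\{\alpha(t)\ip{g_i(t-\tau)}{x}+V_\phi(x,y_i(t))\big\},
\end{align*}
where $g_i(s)$ is any element of $\partial f_i(y_i(s))$.
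\medskip

We define the \emph{local gap}
\[
\LL(T)=\frac1{NT}\sum_{t=0}^{T-1}\sum_{i=1}^N\big(f_i(y_i(t))-f_i(x^*)\big).
\]
For the time average $\hat y_l(T)=\frac1T\sum_{t=0}^{T-1}y_l(t)$ of any agent $l$, convexity gives
\[
f(\hat y_l(T))-f(x^*)\le\LL(T)+\frac G{NT}\sum_{t=0}^{T-1}\sum_{i=1}^N\|y_i(t)-y_l(t)\|.
\]
The standard estimate of the disagreement \cite[Lemma 8]{LYH} does not involve $\tau$, so the delay enters this bound through $\LL(T)$. If the $f_i$ share a minimizer, then $\LL(T)$ is the mean excess loss observed by the agents. If the $f_i$ are equal, it bounds the mean over $l$ of the true gaps $f(\hat y_l(T))-f(x^*)$.

We need one lemma for each step of the algorithm. The first is standard (see \cite{BT} or \cite[Lemmas 5 and 9]{LYH}). The second is a form of the familiar decrease of variance under averaging \cite{NOOT}.

\begin{lem}\label{step}
Let $y\in\X^\circ$ and $x^+=\arg\min_{x\in\X}\{\alpha\ip gx+V_\phi(x,y)\}$. Then $\|x^+-y\|\le\alpha\|g\|$, and for all $u\in\X$,
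\[
\alpha\ip g{y-u}\le V_\phi(u,y)-V_\phi(u,x^+)+\tfrac12\alpha^2\|g\|^2 .
\]
\end{lem}

\begin{lem}\label{mix}
Let $P$ satisfy Assumption \ref{a1}, let $\by=P\bx$, and let $H$ be $1$-strongly convex on a convex set containing the $x_i$. Then
\[
\frac1N\sum_iH(y_i)\le\frac1N\sum_iH(x_i)-\frac{\|\by-\bx\|^2}{2\mu}.
\]
In particular, $\|P\bv\|^2\le\|\bv\|^2-\|P\bv-\bv\|^2/\mu$ for all $\bv$.
\end{lem}

\begin{proof}
Write $P=\theta I+(1-\theta)Q$ with $Q$ doubly stochastic. Then
\[
H(y_i)\le\theta H(x_i)+(1-\theta)\sum_j[Q]_{ij}H(x_j)-\tfrac12\theta(1-\theta)\|(Q\bx)_i-x_i\|^2 .
\]
Average over $i$ and use $\by-\bx=(1-\theta)(Q\bx-\bx)$.
\end{proof}

\section{Main Results}

\subsection{Convergence Analysis}

In this subsection Assumptions \ref{a1}--\ref{a3} hold and $\alpha(t)=\alpha>0$ is constant. Let
\[
\be(t)=\by(t)-\bx(t),\qquad \bep(t)=\bx(t+1)-\by(t)
\]
be the displacements due to averaging and to the mirror step. Lemma \ref{step} gives $\|\varepsilon_i(t)\|\le\alpha G$. Define
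\[
J(t)=\frac1N\sum_i\big(V_\phi(x^*,x_i(t))-V_\phi(x^*,y_i(t))\big),\qquad
S=\sum_{t=0}^{T-\tau-1}\ip{\bg(t)}{\by(t)-\by(t+\tau)} .
\]
By Assumptions \ref{a1} and \ref{a2}, $J(t)\ge0$. Summing Lemma \ref{step} with $u=x^*$ gives
\[
\sum_{t=0}^{T-1}\ip{\bg(t-\tau)}{\by(t)-\bx^*}\le\frac{R^2}{2\alpha}+\frac{\alpha G^2T}2-\frac1\alpha\sum_{t=0}^{T-1}J(t).
\]
The terms with $t<\tau$ on the left are each at least $-GR$. Put $F(\by)=\frac1N\sum_if_i(y_i)$. For $t\ge T-\tau$ we use $F(\by(t))-F(\bx^*)\le GR$, and for $t<T-\tau$ we use
\[
F(\by(t))-F(\bx^*)\le\ip{\bg(t)}{\by(t+\tau)-\bx^*}+\ip{\bg(t)}{\by(t)-\by(t+\tau)}.
\]
Hence
\begin{equation}\label{basic}
T\LL(T)\le\frac{R^2}{2\alpha}+\frac{\alpha G^2T}2+2\tau GR+S-\frac1\alpha\sum_{t=0}^{T-1}J(t).
\end{equation}
The next two lemmas estimate the delay term $S$ without using consensus.

\begin{lem}\label{first}
We have
\[
S\le\tau\alpha G^2T+\tau G\sum_{t=0}^{T-1}\|\be(t)\|,\qquad
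\sum_{t=0}^{T-1}\|\be(t)\|^2\le\mu(R^2+2\alpha GRT).
\]
\end{lem}

\begin{proof}
Each increment $\by(k+1)-\by(k)=\bep(k)+\be(k+1)$ occurs in at most $\tau$ terms of $S$, which gives the first bound. For the second, let $H=\frac12\|\cdot-x^*\|^2$, which is $R$-Lipschitz on $\X$. Its mean over the agents is nonnegative and starts at most at $R^2/2$. A mirror step raises this mean by at most $\alpha GR$. By Lemma \ref{mix}, averaging lowers it by at least $\|\be(t)\|^2/(2\mu)$.
\end{proof}

\begin{lem}\label{second}
Let the network be static. Put $W=2\mu\tau^2$, or $W=\tau+2/\theta$ if $P$ is symmetric. Then
\[
S\le2\tau GR+\alpha G^2T(4\tau+W)+2GR\sqrt{WT}.
\]
\end{lem}

\begin{proof}
See Appendix \ref{appA}.
\end{proof}

\begin{thm}\label{upper}
Under Assumptions \ref{a1}--\ref{a3}, Algorithm 1 with constant stepsize $\alpha$ satisfies the following bounds.

(a) If $\phi$ is quadratic, then on every network
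\[
\LL(T)\le\frac{R^2}{2\alpha T}+\frac{\alpha G^2}2\,(1+2\tau+\mu\tau^2)+\frac{2\tau GR}T .
\]

(b) If the network is static and $W$ is as in Lemma \ref{second}, then for every $\phi$
\[
\LL(T)\le\frac{R^2}{2\alpha T}+\alpha G^2\Big(\frac12+4\tau+W\Big)+2GR\sqrt{\frac WT}+\frac{4\tau GR}T .
\]

(c) For every $\phi$ and on every network,
\[
\LL(T)\le\frac{R^2}{2\alpha T}+\frac{\alpha G^2}2(1+2\tau)+\tau G\sqrt{\mu\Big(\frac{R^2}T+2\alpha GR\Big)}+\frac{2\tau GR}T .
\]
\end{thm}

\begin{proof}
In case (a) the function $V_\phi(x^*,\cdot)$ is $1$-strongly convex, so Lemma \ref{mix} gives $J(t)\ge\|\be(t)\|^2/(2\mu)$. Therefore
\[
\tau G\|\be(t)\|-J(t)/\alpha\le\tfrac12\alpha\mu\tau^2G^2 .
\]
Together with \eqref{basic} and the first bound of Lemma \ref{first}, this proves (a). In the other cases we drop $J(t)$ from \eqref{basic}. Then (b) follows from Lemma \ref{second}, and (c) follows from Lemma \ref{first} and the Cauchy--Schwarz inequality.
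\end{proof}

\subsection{How to Choose the Stepsize}

\begin{cor}\label{rates}
In cases (a) and (b) let $D=1+\tau+\mu\tau^2$. For a static symmetric network one may take $D=\tau+1/\theta$ instead. Then $\alpha=R/(G\sqrt{DT})$ gives $\LL(T)=O(GR\sqrt{D/T})$. In case (c), the stepsize
\[
\alpha=\frac RG\min\big\{((1+\tau)T)^{-1/2},\,(\mu\tau^2T^2)^{-1/3}\big\}
\]
gives
\[
\LL(T)=O\Big(GR\sqrt{\frac{1+\tau}T}+GR\Big(\frac{\mu\tau^2}T\Big)^{1/3}\Big).
\]
\end{cor}

\begin{proof}
Since $\LL(T)\le GR$ always, we may assume $D\le T$ in the first statement and $\max\{1+\tau,\mu\tau^2\}\le T$ in the second. Now substitute $\alpha$ into Theorem \ref{upper}.
\end{proof}

The table lists these rates for fixed $\theta\le1/5$ and $1\le\tau\le\sqrt T$. Without delay every entry is $1/\sqrt T$. The next two subsections show that all six entries are sharp.

\begin{center}
\begin{tabular}{l|c|c}
\toprule
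Network & quadratic $\phi$ & general $\phi$\\
\midrule
static symmetric & $\sqrt{\tau/T}$ & $\sqrt{\tau/T}$\\
static directed & $\tau/\sqrt T$ & $\tau/\sqrt T$\\
time-varying (symmetric or directed) & $\tau/\sqrt T$ & $(\tau^2/T)^{1/3}$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{The Network Squares the Delay}

For $\tau\ge3$ we use two networks with $\theta=1/2$. In the \emph{directed ring}, agent $j\in\mathbb Z_\tau$ gives weight $1/2$ to itself and to agent $j+1$. In the \emph{gossip network} there are $2\tau$ agents $(\pm,j)$, $j\in\mathbb Z_\tau$, and at time $t$ the agents $(+,j)$ and $(-,j+t)$ replace their states by their mean. The gossip matrices are symmetric, and the union of any two consecutive graphs is connected.

\begin{lem}\label{waves}
Both networks carry a resonant wave with $\rho=\cos(\pi/\tau)$. Moreover, whenever $\mu\tau>\pi$, some static strongly connected network satisfying Assumption \ref{a1} carries a resonant wave with $1-\rho\le20/(\mu\tau^2)$.
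\end{lem}

\begin{proof}
See Appendix \ref{appB}.
\end{proof}

The next lemma modifies the classical maximum-of-coordinates function of \cite{NY}. It is known that a delay makes each coordinate cost $\tau+1$ rounds \cite{Wood,ASS}. We attach a resonant wave to each coordinate. The steps that lower the coordinate also feed the wave, and the agents cannot move on until the wave has decayed.

\begin{lem}\label{hard}
Let the network carry a resonant wave with factor $\rho$, and let $K$ be the largest integer with $\rho^K\ge1/4$. For every $T\ge1$ there is an instance with the following properties.

(i) The set $\X$ is a Euclidean unit ball and $\phi=\frac12\|\cdot\|^2$. All agents have the same function $f$ and the same fixed rule for choosing subgradients. The initial points may be taken arbitrarily close to the origin.

(ii) For all stepsizes $\alpha(t)\ge0$, every $x$ in the convex hull of the points $x_i(t),y_i(t)$ with $t\le T$ satisfies
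\[
f(x)-f(x^*)\ge\frac{GR}8\min\Big\{1,\sqrt{\frac{\tau+K+1}T}\Big\}.
\]
On an arbitrary network the same holds with $K=0$.
\end{lem}

\begin{proof}
See Appendix \ref{appC}.
\end{proof}

\begin{thm}\label{lowerE}
For all $\tau\ge0$, $\theta\in(0,1)$ and $T\ge1$, there are a static strongly connected network satisfying Assumption \ref{a1} and an instance as in Lemma \ref{hard}(i) with the following property. For all stepsizes, every convex combination $x$ of the iterates up to time $T$ satisfies
\[
f(x)-f(x^*)\ge\frac{GR}{50}\min\Big\{1,\sqrt{\frac{1+\tau+\mu\tau^2}T}\Big\}.
\]
For $\tau\ge3$, the directed ring and the gossip network each give the lower bound $\frac{GR}{17}\min\{1,\tau/\sqrt T\}$. The same bounds hold for $\LL(T)$.
\end{thm}

\begin{proof}
If $\mu\tau\le\pi$, then $1+\tau+\mu\tau^2\le5(\tau+1)$ and we use Lemma \ref{hard} with $K=0$. Otherwise take the last network of Lemma \ref{waves}. From $1/4>\rho^{K+1}\ge1-(K+1)(1-\rho)$ we get $K+1\ge\mu\tau^2/27$. Hence $1+\tau+\mu\tau^2\le28(\tau+K+1)$, and Lemma \ref{hard} gives the first claim.

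The function $-x^{-2}\log\cos x$ increases on $(0,\pi/2)$, so $-\log\cos(\pi/\tau)\le9\tau^{-2}\log2$ for $\tau\ge3$. Thus $K+1\ge2\tau^2/9$ for the ring and for the gossip network, which gives the second claim.
\end{proof}

\begin{rmk}
Theorem \ref{lowerE} matches Corollary \ref{rates} in $\tau$, $\theta$ and $T$ simultaneously, and it concerns the true optimality gap. On the same instance, the agents would reach $O(GR\sqrt{(1+\tau)/T})$ by switching the network off. The instance does not depend on the stepsizes, so adaptive stepsizes common to all agents do not help.
\end{rmk}

The same effect limits the stepsize for smooth objectives.

\begin{cor}\label{smooth}
Consider Algorithm 1 with $\X=\mathbb R^n$, $\phi=\frac12\|\cdot\|^2$, a constant stepsize $\alpha$, and convex $f_i$ with $L_f$-Lipschitz gradients. If
\[
\alpha L_f(1+2\tau+\mu\tau^2)\le2,
\]
then on every network satisfying Assumption \ref{a1}, any two runs stay at bounded distance from each other. If $\tau\ge3$ and $\alpha L_f>1/\cos(\pi/\tau)-1$, then with $f_i=\frac{L_f}2\|\cdot\|^2$ on $\mathbb R^2$, the directed ring and the gossip network both have an exponentially growing run.
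\end{cor}

\begin{proof}
Let $\bx,\by,\bg,\be$ now denote differences between two runs. Cocoercivity gives $\ip{\bg(s)}{\by(s)}\ge\|\bg(s)\|^2/L_f$. For $t\ge\tau$ we have $\bx(t+1)=\by(t)-\alpha\bg(t-\tau)$ and
\[
\by(t-\tau)-\by(t)=\sum_{k=t-\tau}^{t-1}\big(\alpha\bg(k-\tau)-\be(k+1)\big).
\]
By Lemma \ref{mix} and Young's inequality,
\begin{align*}
\|\bx(t+1)\|^2\le{}&\|\bx(t)\|^2-\frac{\|\be(t)\|^2}\mu-\Big(\frac{2\alpha}{L_f}-\alpha^2(1+\tau+\mu\tau^2)\Big)\|\bg(t-\tau)\|^2\\
&+\sum_{k=t-\tau}^{t-1}\Big(\alpha^2\|\bg(k-\tau)\|^2+\frac{\|\be(k+1)\|^2}{\mu\tau}\Big).
\end{align*}
When we sum over $t$, each $k$ occurs at most $\tau$ times. The negative terms therefore absorb the last line, except for the finitely many terms with $k<\tau$. So $\|\bx(t)\|$ is bounded.

For the second claim identify $\mathbb R^2$ with $\mathbb C$. By \eqref{wave}, $y_i(t)=\lambda^t\chi_i(t)$ is a run if $\lambda^{\tau+1}=\rho(\lambda^\tau+\alpha L_f)$. This equation has a root $\lambda>1$ when $\rho(1+\alpha L_f)>1$.
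\end{proof}

\subsection{Non-Euclidean Geometry Changes the Exponent}

In Theorem \ref{upper}(a), the motion caused by averaging is paid for by a decrease of $V_\phi(x^*,\cdot)$. For the entropy and $x^*=(0,0,1)$ we have $V_\phi(x^*,y)=-\log[y]_3$, so motion in the first two coordinates brings no decrease. We use this to show that Theorem \ref{upper}(c) is sharp.

\begin{thm}\label{lowerB}
Let $\X$ be the probability simplex in $\mathbb R^3$ and let $\phi$ be any of the functions \eqref{ent}. Let $\tau\ge1$, $T\ge1$ and $1\ge\alpha(0)\ge\alpha(1)\ge\dots>0$. There are symmetric doubly stochastic matrices $P(t)$ with nonzero entries at least $1/5$, functions $f_i$ with a common minimizer, and a run of Algorithm 1, such that Assumption \ref{a3} holds with $G=1$, $R=3/2$, and
\[
\LL(T)\ge10^{-7}\min\big\{1,(\tau^2/T)^{1/3}\big\}.
\]
\end{thm}

In the construction, some agents hold a slowly varying profile of states in place. The others are carried back and forth across it, so that their delayed subgradients point the wrong way. Put
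\[
L=\big\lceil\max\{\tau,(\tau T)^{1/3}\}\big\rceil,\qquad h=\frac1{200},\qquad\eta=\frac{h\tau}{300L}.
\]

\emph{The profile.} There are $24L$ sites, indexed by $\mathbb Z_{24L}$ and represented by the integers in $(-12L,12L]$. For real $m$ let
\[
s(m)=\frac12\sin\frac{\pi m}{12L},\qquad p(m)=\frac13\big(1+s(m),\,1-s(m),\,1\big).
\]
All entries of $p(m)$ are at least $1/6$.

\emph{The agents.} Let $\xi$ be the $2\tau$-periodic function with $\xi(t)=|t|$ for $|t|\le\tau$. Put $\ell=\lfloor\tau/2\rfloor$ and $(k_1,k_2,k_3,k_4)=(0,\tau,\ell,\ell+\tau)$. For each site $j$ there is an \emph{anchor}, which stays at $j$. There are also four \emph{movers} $(j,r)$, $1\le r\le4$, where $(j,r)$ is at site $j+\xi(t+k_r)$ at time $t$. Thus $N=120L$, and each site always holds its anchor and one mover of each type $r$.

\emph{The functions.} Let $x^*=(0,0,1)$. The function of anchor $j$ is the distance to the segment $[p(j),x^*]$. With $\sigma_j=s(j+\tau/2)$ and $c_j=(1-\sigma_j,-1-\sigma_j,0)$, the function of mover $(j,r)$ is
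\begin{equation}\label{mover}
h\,|\ip{c_j}x|\,\mathbf 1_{\{|j|\le2L\}}+\eta\,([x]_1+[x]_2)\,\mathbf 1_{\{|j|\le L\}} .
\end{equation}
All these functions are nonnegative on $\X$ and vanish at $x^*$. Their subgradients have norm at most $1$ for anchors and at most $2h$ for movers. Note that
\begin{equation}\label{cj}
\ip{c_j}{p(m)}=\tfrac23\big(s(m)-s(j+\tau/2)\big).
\end{equation}

\emph{The network.} Let $t_0$ be the first $t<T$ with $\alpha(t)<L^{-2}$, and let $t_0=T$ if there is none. For $t_0<t\le T$ let $P(t)=I$. At all other times, the five agents at each site replace their states by their mean.

Write $p_i(t)$ for the value of $p$ at the site of agent $i$ at time $t$. The initial points are $x_i(0)=p_i(0)$ and $y_i(t)=p_i(t)$ for $-\tau\le t<0$. Since $V_\phi(x^*,p(m))\le\log3<9/8$, Assumption \ref{a3} holds with $R=3/2$.

\begin{lem}\label{profile}
The subgradients can be chosen so that $y_i(t)=p_i(t)$ for all $i$ and all $t\le t_0$.
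\end{lem}

\begin{proof}
See Appendix \ref{appD}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lowerB}]
Take the run of Lemma \ref{profile}, and let $i=(j,r)$ be a mover with $|j|\le L$. Up to time $t_0$ we have $[y_i(t)]_3=1/3$. We show that the later steps are too short to change this much.

Put $u=y_i(t_0)$. By \eqref{cj} and $|s'|\le\pi/(24L)$, we have $f_i(u)\le h\tau/L$. Also $\|y_i(k+1)-y_i(k)\|\le1/L$ for $-\tau\le k<T$. This follows from the formula for $p$ when $k<t_0$, and from Lemma \ref{step} when $k\ge t_0$. Hence, for $t_0\le t<T$,
\[
\ip{g_i(t-\tau)}{u-y_i(t)}\le f_i(u)-f_i(y_i(t-\tau))+2h\|y_i(t-\tau)-y_i(t)\|\le\frac{3h\tau}L .
\]
Since $y_i(t+1)=x_i(t+1)$ and $\alpha(t)<L^{-2}$, Lemma \ref{step} gives
\[
V_\phi(u,y_i(t+1))\le V_\phi(u,y_i(t))+\frac{4h\tau}{L^3}.
\]
As $L^3\ge\tau T$, strong convexity yields $\|y_i(t)-u\|\le\sqrt{8h}=1/5$ for $t_0\le t\le T$.

Thus $[y_i(t)]_1+[y_i(t)]_2\ge1/3$, and so $f_i(y_i(t))\ge\eta/3$, for all $t\le T$. These movers make up more than $1/15$ of the agents, and the other terms of $\LL(T)$ are nonnegative. Therefore $\LL(T)\ge\eta/45$. The theorem follows from $\tau/L\ge\frac12\min\{1,(\tau^2/T)^{1/3}\}$.
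\end{proof}

\begin{rmk}
The idle rounds $P(t)=I$ are not essential. Arrange $2T+2$ copies of the system along a path, and use a fixed directed ring inside the last copy. After each averaging step, average every agent with its twins in the adjacent copies, giving weight $1/3$ to each twin. The resulting network is strongly connected in every round and has nonzero weights at least $1/15$. Half of the copies are unaffected before time $T$, so the lower bound only loses a factor $2$.
\end{rmk}

\begin{rmk}
Theorem \ref{lowerB} is consistent with the rate $O(1/\sqrt T)$ of \cite{Li,LYH} on a fixed network, because $N$ grows with $T$. It shows that for general $\phi$ the constant in that rate must depend on the network, even after the disagreement term is removed. By Corollary \ref{rates}, this dependence disappears if $\tau=0$, if the network is static, or if $\phi$ is quadratic.
\end{rmk}

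\section{Numerical Example}

We evaluate Corollary \ref{smooth} for $\theta=1/2$ and $f_i=\frac12\|\cdot\|^2$. An isolated agent is asymptotically stable exactly when $0<\alpha<2\sin(\pi/(4\tau+2))$ \cite{LM}. The values below come from the closed formulas, not from simulation.

\begin{center}
\begin{tabular}{c|c|c|c}
\toprule
$\tau$ & isolated agent stable below & every network stable below & ring unstable above\\
 & $2\sin(\pi/(4\tau+2))$ & $2/(\tau+1)^2$ & $1/\cos(\pi/\tau)-1$\\
\midrule
10 & 0.149 & 0.0165 & 0.0515\\
30 & 0.0515 & 0.00208 & 0.00551\\
100 & 0.0156 & 0.000196 & 0.000494\\
\bottomrule
\end{tabular}
\end{center}

For instance, with $\tau=30$ and $\alpha=0.01$, thirty agents converge when they work alone and become unstable when they are joined in a directed ring. The ratio of the last column to the previous one tends to $\pi^2/4$.

\section{Conclusion}

We have determined, up to absolute constants, the network-independent cost of a fixed subgradient delay in distributed mirror descent. A network that transports states replaces the delay $\tau$ by $\tau^2$. If the network varies in time and the geometry is non-Euclidean, the exponent of the local gap also falls from $1/2$ to $1/3$.

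The lower bounds concern Algorithm 1 and not every method. Running $\tau+1$ interleaved undelayed copies, as in \cite{WO}, gives local gap $O(GR\sqrt{(1+\tau)/T})$, but each copy then averages only once in $\tau+1$ rounds. Theorem \ref{lowerB} uses different local functions and a worst-case choice of subgradients. We leave open whether the exponent $1/3$ can occur when all agents hold the same function.

\section{Appendix}

\subsection{Proof of Lemma \ref{second}}\label{appA}

We may assume $\tau\ge1$. We first use one more subgradient inequality, at lag $\tau$, to replace first differences by second differences. Lagged inequalities of this kind are a standard tool in the control-theoretic analysis of algorithms \cite{LRP}.

For $t\ge\tau$ put $\boldsymbol\Delta(t)=\by(t+\tau)-2\by(t)+\by(t-\tau)$. Then
\begin{align*}
\ip{\bg(t)}{\by(t)-\by(t+\tau)}&=-\ip{\bg(t)}{\boldsymbol\Delta(t)}+\ip{\bg(t)}{\by(t-\tau)-\by(t)}\\
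&\le G\|\boldsymbol\Delta(t)\|+F(\by(t-\tau))-F(\by(t)).
\end{align*}
The values of $F$ telescope in each residue class modulo $\tau$, and so contribute at most $\tau GR$. The terms of $S$ with $t<\tau$ also contribute at most $\tau GR$.

Let $A=(I-P^\tau)^2$. Since $\by(k+1)=P\by(k)+P\bep(k)$ and $P$ is a contraction, we have $\|\boldsymbol\Delta(t)-A\by(t-\tau)\|\le4\tau\alpha G$. Hence
\begin{equation}\label{S2}
S\le2\tau GR+4\tau\alpha G^2T+G\sum_{t=0}^{T-1}\|A\by(t)\| .
\end{equation}
As $A\bx^*=0$, putting $\bv=\by(0)-\bx^*$ gives
\begin{equation}\label{conv}
A\by(t)=AP^t\bv+\sum_{k=0}^{t-1}AP^{t-1-k}\,P\bep(k).
\end{equation}
We claim that
\begin{equation}\label{claim}
\sum_{t\ge0}\|AP^t\bv\|^2\le4W\|\bv\|^2,\qquad\sup_{\zeta\in\mathbb C,\ |\zeta|<1}\|A(I-\zeta P)^{-1}\|\le W .
\end{equation}

Consider first a general $P$, with $W=2\mu\tau^2$. We have $\|AP^t\bv\|\le2\tau\|(I-P)P^t\bv\|$, and Lemma \ref{mix} gives $\sum_t\|(I-P)P^t\bv\|^2\le\mu\|\bv\|^2$. This proves the first bound. For the second, write $P=\theta I+(1-\theta)Q$ with $Q$ a contraction. Von Neumann's inequality \cite{vN} states that $\|\Phi(Q)\|\le\max_{|q|\le1}|\Phi(q)|$ whenever $\Phi$ is analytic near the closed unit disc. For $|q|\le1$, the number $\lambda=\theta+(1-\theta)q$ satisfies
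\[
|\lambda|^2=\theta+(1-\theta)|q|^2-\theta(1-\theta)|1-q|^2\le1-|1-\lambda|^2/\mu .
\]
Therefore
\[
|1-\lambda^\tau|^2\le\tau^2|1-\lambda|^2\le2\mu\tau^2(1-|\lambda|)\le W|1-\zeta\lambda|,
\]
and the second bound follows with $\Phi(q)=(1-\lambda^\tau)^2/(1-\zeta\lambda)$.

Now let $P$ be symmetric, with $W=\tau+2/\theta$. Its eigenvalues $\lambda$ lie in $[2\theta-1,1]$. For $\lambda\ge0$ we have $(1-\lambda^\tau)^2\le\tau(1-\lambda)$. For $\lambda<0$ we have $(1-\lambda^\tau)^2\le4\le(2/\theta)(1-|\lambda|)$. So $(1-\lambda^\tau)^2\le W(1-|\lambda|)$ and $(1-\lambda^\tau)^4\le4W(1-\lambda^2)$. The spectral theorem gives \eqref{claim}.

By Parseval's identity and \eqref{claim}, convolution with the sequence $(AP^t)_{t\ge0}$ has norm at most $W$ on square-summable sequences. From \eqref{conv} and the Cauchy--Schwarz inequality,
\[
\sum_{t=0}^{T-1}\|A\by(t)\|\le\sqrt T\,\big(2R\sqrt W+W\alpha G\sqrt T\big).
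\]
Inserting this into \eqref{S2} proves the lemma. \qed

\subsection{Proof of Lemma \ref{waves}}\label{appB}

Put $\omega=\pi/\tau$. For the ring take $\chi_j(t)=e^{\ii\omega(2j+t)}$. For the gossip network take $\chi_{(\pm,j)}(t)=e^{\ii\omega(2j\pm t)}$. In both cases, the two values that agent $i$ averages at time $t$ are $e^{-\ii\omega}\chi_i(t)$ and $e^{\ii\omega}\chi_i(t)$. Hence \eqref{wave} holds with $\rho=\cos\omega$.

Now let $\mu\tau>\pi$. If $\tau=1$, then $\theta<1/2$. Two agents with self-weight $\theta$ carry the wave $\chi_j(t)=(-1)^{j+t}$, and $1-\rho=2\theta\le2/\mu$.

If $\tau\ge2$, then $\sin\omega<\mu$. Choose a rational multiple $\omega'\in(0,\pi/2)$ of $\pi$ with
\[
\frac{\sin\omega}\mu\le\sin\omega'\le\frac{2\sin\omega}\mu,
\]
and choose $N\ge1$ with $N(\omega+\omega')\in2\pi\mathbb Z$. Let agent $j\in\mathbb Z_N$ give weight $\theta'=\sin\omega'/(\sin\omega+\sin\omega')$ to itself and weight $1-\theta'$ to agent $j+1$. Then $\theta'\ge1/(1+\mu)=\theta$. The family $\chi_j(t)=e^{\ii((\omega+\omega')j+\omega t)}$ satisfies \eqref{wave} with
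\[
\rho=\theta'e^{-\ii\omega}+(1-\theta')e^{\ii\omega'}=\theta'\cos\omega+(1-\theta')\cos\omega'\in(0,1).
\]
Since $1-\cos x\le\sin^2x$ on $[0,\pi/2]$, we obtain
\[
1-\rho\le\theta'\sin^2\omega+(1-\theta')\sin^2\omega'=\sin\omega\sin\omega'\le\frac{2\pi^2}{\mu\tau^2},
\]
and $2\pi^2<20$. \qed

\subsection{Proof of Lemma \ref{hard}}\label{appC}

Let $M=\lceil T/(\tau+K+1)\rceil+1$. Let $\X$ be the unit ball of $(\mathbb C\times\mathbb R)^M=\mathbb R^{3M}$, whose points we write in blocks $(w_b,u_b)$, and put
\[
f(x)=\max_{1\le b\le M}\big(|w_b|+\tfrac12u_b\big).
\]
The subgradient rule selects the least maximizing $b$. It returns $(w_b/|w_b|,1/2)$ in block $b$, with $0/0=0$, and zero in the other blocks. Here $G=\sqrt5/2$ and $R=2$. Taking all $w_b=0$ and $u_b=-1/\sqrt M$ shows that $f(x^*)\le-1/(2\sqrt M)$.

Fix any $0<\delta\le1/\sqrt M$. Let every block of $x_i(0)$ be $(\delta\chi_i(-1),0)$. For $-\tau\le t<0$, let every block of $y_i(t)$ be $(\delta\chi_i(t),0)$.

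We show by induction that the blocks of $y_i(t)$ have the form $(r_b(t)\chi_i(t),u_b(t))$, where $r_b(t)>0$ and $u_b(t)$ do not depend on $i$. This holds for $t\le0$. While it holds, all agents select the same block $b(t)$. Since $\chi_i(t-\tau)=-\chi_i(t)$, the subgradient step at time $t$ adds $\alpha(t)$ to $r_b$ and subtracts $\alpha(t)/2$ from $u_b$, for $b=b(t-\tau)$. The resulting points have equal norms, so the projection multiplies them all by one factor $\kappa(t)\in(0,1]$. Averaging then replaces $\chi_i(t)$ by $\rho\chi_i(t+1)$ and leaves each $u_b$ unchanged. This completes the induction.

It also shows that the value $v_b(t)=r_b(t)+u_b(t)/2$ of block $b$ is
\[
v_b(t)=v_0(t)+\sum_{\substack{0\le k<t\\ b(k-\tau)=b}}\alpha(k)\,\kappa(k)\cdots\kappa(t-1)\Big(\rho^{\,t-k}-\frac14\Big),
\]
where $v_0(t)$, the contribution of the initial points, does not depend on $b$.

Let $t_b\in[-\tau,\infty]$ be the first time at which block $b$ is selected. Only indices $k\ge t_b+\tau$ occur in the sum. Hence
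\begin{align*}
&v_b(t)=v_0(t)\ \text{ and }\ u_b(t)=0&&\text{for }t\le t_b+\tau,\\
&v_b(t)\ge v_0(t)&&\text{for }t\le t_b+\tau+K .
\end{align*}
If $t=t_{b+1}$ is finite, the selection rule requires $v_b(t)<v_{b+1}(t)=v_0(t)$. So $t_{b+1}\ge t_b+\tau+K+1$, and therefore
\[
t_M+\tau\ge(M-1)(\tau+K+1)\ge T .
\]
Thus all the points $x_i(t),y_i(t)$ with $t\le T$ have $u_M=0$, and $f\ge0$ on their convex hull. The gap there is at least $1/(2\sqrt M)$. The stated bound follows from $M\le3\max\{1,T/(\tau+K+1)\}$ and $1/(2\sqrt3)>\sqrt5/8$.

On an arbitrary network take $K=0$ and start all points at the origin. The agents then have equal states, with all $w_b=0$. The two displayed properties of $v_b$ hold with $v_0=0$, and the rest of the argument is unchanged. \qed

\subsection{Proof of Lemma \ref{profile}}\label{appD}

Let $d_r(t)=\xi(t+k_r)-\tau/2$, so that mover $(j,r)$ is at site $j+\tau/2+d_r(t)$. We have
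\[
d_r(t-\tau)=-d_r(t),\qquad d_2=-d_1,\qquad d_4=-d_3,\qquad|d_r(t+1)-d_r(t)|=1 .
\]
We also have
\begin{equation}\label{quad}
\sum_{r=1}^4|d_r(t)|\ge\frac{2\tau}3 .
\end{equation}
Indeed, for $\tau=1$ each term equals $1/2$. For $\tau\ge2$, the number $|d_r(t)|$ is the distance from $t+k_r$ to $\tau/2+\tau\mathbb Z$, so $|d_1(t)|+|d_3(t)|\ge\ell\ge\tau/3$.

A mover $i=(j,r)$ with $|j|\le2L$ stays in $[-2L,3L]$, where $s'\ge1/(12L)$. By \eqref{cj},
\begin{equation}\label{sign}
\operatorname{sgn}\ip{c_j}{p_i(t)}=\operatorname{sgn}d_r(t),\qquad|\ip{c_j}{p_i(t)}|\ge\frac{|d_r(t)|}{18L}.
\end{equation}
The movers differentiate \eqref{mover} with the convention $\operatorname{sgn}0=0$. Their subgradients have third entry zero.

The lemma holds for $t\le0$. Suppose that it holds up to some time $t$ with $0\le t<t_0$, and put $\alpha=\alpha(t)\in[L^{-2},1]$. Fix a site $m$, and let $(j_r,r)$, $1\le r\le4$, be the movers that are at $m$ at time $t+1$. Write $y_r$ for their states at time $t$, $g_r$ for their subgradients from time $t-\tau$, and $x_r$ for the results of their mirror steps. Two of the $y_r$ equal $p(m-1)$ and two equal $p(m+1)$. It suffices to find a subgradient of anchor $m$ at $p(m)$ whose mirror step leads from $p(m)$ to
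\[
x'=5p(m)-\sum_{r=1}^4x_r .
\]
Indeed, the state of that anchor at time $t-\tau$ is $p(m)$, and the subgradient taken then is used only in the present step.

\emph{Step 1: $[x']_3\ge1/3$.} By Lemma \ref{step}, $\|x_r-y_r\|\le2h\alpha$, so all entries of $x_r$ exceed $1/20$. In this region $\phi$ is the negative entropy up to an affine function. Hence $[x_r]_k$ is proportional to $[y_r]_ke^{-\alpha[g_r]_k}$, and
\[
3[x_r]_3=\Big(\sum_k[y_r]_ke^{-\alpha[g_r]_k}\Big)^{-1}\le\frac1{1-\alpha\ip{g_r}{y_r}} .
\]
By \eqref{sign} and $d_r(t-\tau)=-d_r(t)$, we have $\ip{g_r}{y_r}=a_r-b_r$, where
\[
a_r=\tfrac23\eta\,\mathbf 1_{\{|j_r|\le L\}},\qquad b_r=h|\ip{c_{j_r}}{y_r}|\,\mathbf 1_{\{|j_r|\le2L\}} .
\]
For $a,b\in[0,1/2]$ one has $1/(1-a+b)\le1+2a-b/2$. Therefore
\[
3\sum_r[x_r]_3\le4+\alpha\sum_r\big(2a_r-\tfrac12b_r\big).
\]
If all $a_r$ vanish, the last sum is nonpositive. Otherwise some $|j_r|\le L$. The four indices $j_r$ lie within $\tau\le L$ of each other, so they all satisfy $|j_r|\le2L$. Then \eqref{quad} and \eqref{sign} give
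\[
\sum_r\tfrac12b_r\ge\frac{h\tau}{54L}\ge\frac{16\eta}3\ge\sum_r2a_r .
\]
In both cases $\sum_r[x_r]_3\le4/3$, which means $[x']_3\ge1/3$.

\emph{Step 2: $x'$ is close to $p(m)$.} We have
\[
x'-p(m)=2\big(2p(m)-p(m-1)-p(m+1)\big)-\sum_r(x_r-y_r).
\]
Since $\|p''\|\le\frac{\sqrt2}6\big(\frac\pi{12L}\big)^2\le\frac1{60L^2}$ and $L^{-2}\le\alpha$,
\[
\|x'-p(m)\|\le\frac1{30L^2}+8h\alpha\le\frac\alpha{12}.
\]
Thus the entries of $x'$ are at least $1/12$, and they sum to one.

\emph{Step 3: the subgradient of the anchor.} Define $g$ by $\alpha[g]_k=\log[p(m)]_k-\log[x']_k$. The mirror step from $p(m)$ with this vector leads exactly to $x'$. By Step 2, $\|g\|\le12\|x'-p(m)\|/\alpha\le1$. By Step 1 and the nonnegativity of relative entropy,
\[
\alpha\ip g{p(m)-x^*}=\sum_k[p(m)]_k\log\frac{[p(m)]_k}{[x']_k}+\log\big(3[x']_3\big)\ge0 .
\]
Let $x\in\mathbb R^3$ have nearest point $\bar x$ on the segment $[p(m),x^*]$. Then
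\[
\ip g{x-p(m)}\le\ip g{x-\bar x}\le\|x-\bar x\| .
\]
So $g$ is a subgradient at $p(m)$ of the distance to this segment. This completes the induction. \qed

\end{document}
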